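# Exact Censored Likelihoods of Correlation-Indexed Spatial Extremes Models Are #P-Hard Beyond a Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored likelihoods for spatial extremes contain a high-dimensional distribution function, and a nugget removes it only conditionally on a latent field. We ask whether another nugget, or another model, could remove it altogether. We consider every model that accepts an arbitrary positive definite correlation matrix and is closed under taking margins. If joint exceedances at some correlation are more than three times as likely as at correlation zero, then exact evaluation of the censored likelihood is #P-hard, under polynomial-time reductions with advice. The constant three is sharp. The result follows from a classification: the only possible exceptions have a conditional censoring probability that is the exponential of a quadratic in latent Gaussian variables. Under a density bound that the log-Laplace nugget satisfies, any effect of correlation on joint exceedances makes the distribution function or the density hard. We also construct a state-dependent nugget that removes the Gaussian distribution function at one threshold and retains the joint tail of the Huser–Wadsworth model. The hardness results concern worst-case correlation matrices and evaluation to many digits. They do not exclude Monte Carlo approximation.

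**Keywords:** Censored likelihood, Computational complexity, Nugget, Tail dependence

## 1 Introduction

Threshold exceedances at $D$ sites are usually analysed with a censored likelihood. For Gaussian scale mixtures, this requires a Gaussian distribution function whose dimension is the number of censored sites. Zhang, Shaby and Wadsworth (2022) avoid it with an additive nugget. Shi, Zhang and Shaby (2026) use a multiplicative log-Laplace nugget, which also gives explicit margins. In both cases the likelihood factorises given a latent field, and that field must be sampled at every site and every time.

It would be preferable to have a model whose censored likelihood is explicit after the field has been integrated out. The wish is an old one. Joe (1997, Section 4.1) lists closure under margins, flexible dependence, and a closed-form distribution function and density among the desirable properties of a multivariate family, and observes that known families do not have them all.

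In this paper we show that these requirements conflict for models indexed by a correlation matrix. Theorem 1 identifies the only form of censoring probability that can escape #P-hardness. Theorem 2 shows that the exceptional models become hard when other terms of the likelihood are required. Theorem 3 turns the classification into a sharp criterion involving only pairwise exceedance probabilities.

### 1.1 Correlation-Indexed Models

A **correlation-indexed model** assigns a law $P_\Sigma$ on $\mathbb R^D$ to every positive definite $D\times D$ correlation matrix $\Sigma$, for every $D$. We impose one condition. If $\boldsymbol X\sim P_\Sigma$ and $j_1,\dots,j_m$ are distinct, then $(X_{j_1},\dots,X_{j_m})$ has the law assigned to $(\Sigma_{j_aj_b})_{a,b\le m}$.

This condition lets a user insert any strictly positive definite correlation function and obtain a spatial process. We assume no latent structure and no continuity in $\Sigma$.

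Examples include Gaussian, Student and chi-square copulas, common-factor copulas and extremal-$t$ processes. They also include the scale mixtures

$$X_j=\epsilon_j\,R^{\phi}\,g(Z_j),\qquad \boldsymbol Z\sim N(0,\Sigma), \tag{1}$$

where $R>0$, the $\epsilon_j>0$ are i.i.d., and $R$, $\boldsymbol Z$ and the nuggets are independent. In the labelling of Shi, Zhang and Shaby (2026), (1) covers model (M1) of Huser and Wadsworth (2019). It also covers the cases of (M3) and (M4) in which the scale and tail parameter are spatially constant.

### 1.2 Tail Dependence at a Threshold

All univariate margins of a correlation-indexed model share one distribution function $F$. For a threshold $u$ with $F(u)<1$ and a pair with correlation parameter $\rho$, put

$$\chi_u(\rho)=\Pr(X_1>u\mid X_2>u).$$

The ratio $\chi_u(\rho)/\chi_u(0)$ measures how much correlation increases the frequency of joint exceedances. When $F$ is continuous and the limit exists, the residual tail dependence coefficient is

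$$\eta(\rho)=\lim_{F(u)\uparrow1}\frac{\log\Pr(X_1>u)}{\log\Pr(X_1>u,X_2>u)}.$$

### 1.3 The Censored Likelihood and Its Cost

A replicate with no exceedance contributes

$$L_u(\Sigma)=P_\Sigma(X_1\le u,\dots,X_D\le u)$$

to the censored likelihood. Any method for that likelihood must therefore evaluate $L_u$.

By *exact evaluation* of a function $L$ we mean returning $L(\Sigma)$ to within $2^{-b}$, given a rational $\Sigma$ and an integer $b$ in unary. Gaussian densities and determinants can be evaluated exactly in polynomial time, and this is the property we expect of a closed form.

We call $L$ **hard** if every counting problem in #P can be solved in polynomial time using exact evaluations of $L$ and an advice string. The advice has polynomial length and depends only on the input size. A polynomial-time algorithm for a hard function would give polynomial-size circuits for #P, and so collapse the polynomial hierarchy (Karp and Lipton, 1980).

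Hardness is known for particular integrals. For example, the theorem of Brightwell and Winkler (1991) on linear extensions implies it for Gaussian orthant probabilities with singular covariance. Such results leave open the choice of a better model, and the search for scalable constructions continues (Dell'Oro, Gaetan and Opitz, 2026; Bücher and Klein, 2026).

The closest work in method is that of Curticapean, Dell and Marx (2017) and Curticapean (2024), who isolate hard terms in linear combinations of graph homomorphism counts. We show that the Taylor coefficients of $L_u$ are such combinations. The main difficulty is to prove that a hard term is present when nothing is known about the model.

## 2 The General Model

### 2.1 Construction

Let $\mathcal T$ be a countable set, with a positive integer weight $k_\sigma$ for each $\sigma\in\mathcal T$. Take independent vectors

$$(Z_{1\sigma},\dots,Z_{D\sigma})\sim N(0,\Sigma^{\circ k_\sigma}),$$

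where the power is entrywise, and write $\boldsymbol Z_j=(Z_{j\sigma})_{\sigma\in\mathcal T}$. Let $R,\epsilon_1,\dots,\epsilon_D$ be independent uniform variables, independent of these vectors.

**Proposition 1 (Latent form).** *For every correlation-indexed model there are $\mathcal T$, weights $k_\sigma$ and a measurable map $T$, none depending on $D$ or $\Sigma$, such that $P_\Sigma$ is the law of*

$$X_j=T(R,\boldsymbol Z_j,\epsilon_j),\qquad j=1,\dots,D.$$

This auxiliary result is a variant of Kallenberg's representation of rotatable arrays (Kallenberg, 1995; 2005, Chapter 8), and its proof follows his strategy. We give the proof in full because we need a version with no regularity assumptions.

Write $q_u(r,z)=\Pr\{T(r,z,\epsilon_1)\le u\}$ for the conditional censoring probability. Then

$$L_u(\Sigma)=\mathbb E\prod_{j=1}^D q_u(R,\boldsymbol Z_j). \tag{2}$$

Every model thus has a conditionally factorised likelihood. The question is when the expectation in (2) can be carried out.

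### 2.2 Computational Implications

Call a bounded nonnegative function of a standard Gaussian sequence **log-quadratic** if the following holds. Whenever all but finitely many coordinates are integrated out, the result is almost everywhere equal either to $0$ or to $e^{-Q}$, for a polynomial $Q$ of degree at most two.

**Theorem 1 (Classification of censoring probabilities).** *Let $q(r,z)$ be measurable with values in $[0,1]$, and let $R$ have any law. Unless $q(R,\cdot)$ is almost surely log-quadratic, the function*

$$L(\Sigma)=\mathbb E\prod_{j=1}^Dq(R,\boldsymbol Z_j)$$

*is hard. The reduction uses only matrices with nonnegative entries. Each of them arises at sites in the plane from a stationary, isotropic, compactly supported correlation function, which depends on the matrix.*

The exception is needed. Suppose that $\mathcal T$ is finite and $q(r,z)=\exp\{-a-\frac12(z-\mu)^{\top}\Omega(z-\mu)\}$, where $a,\mu,\Omega$ may depend on $r$. Given $R=r$, the expectation equals

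$$e^{-Da}\det(I+V\Omega_D)^{-1/2}\exp\{-\tfrac12\mu_D^{\top}\Omega_D(I+V\Omega_D)^{-1}\mu_D\}.$$

Here $V$ is the covariance of the stacked $\boldsymbol Z_j$, $\Omega_D=I_D\otimes\Omega$ and $\mu_D=\boldsymbol 1\otimes\mu$. An example is $X_j=\epsilon_jRZ_j^2$ with a unit Fréchet nugget, the type of nugget used by Reich and Shaby (2012). The usual scale mixtures are never exceptional.

**Corollary 1 (Scale mixtures with any nugget).** *In (1), let $g$ be nondecreasing and unbounded above. For any laws of $R$ and the nugget, $L_u$ is hard at every $u>0$ with $F(u)>0$. No advice is needed in this case.*

The exceptional models move the difficulty to other terms.

**Theorem 2 (Exceedance terms).** *Consider a correlation-indexed model.*

*(a) If $\chi_u(\rho)$ is not constant in $\rho$, then at least one of $L_u$ and $\Sigma\mapsto P_\Sigma(\min_jX_j>u)$ is hard.*

*(b) Suppose that, for some constant $C$, every $P_\Sigma$ has a continuous density $f_\Sigma\le C^D$ on $(u,\infty)^D$. Suppose also that $\chi_{x_0}(\rho)$ is not constant in $\rho$ for some $x_0>u$. Then, for some $x>u$, at least one of $L_x$ and $\Sigma\mapsto f_\Sigma(x,\dots,x)$ is hard.*

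For $u>0$, a multiplicative log-Laplace nugget of index $\alpha_0$ gives the density condition with $C=\alpha_0/(2u)$, whatever the underlying model. So, unless the polynomial hierarchy collapses, no correlation-indexed model with this nugget has a closed-form censored likelihood at every positive threshold, except when its joint exceedance probabilities there ignore $\rho$.

### 2.3 Tail Properties

The next result makes no reference to the latent form.

**Theorem 3 (Factor of three).** *In any correlation-indexed model, $L_u$ is hard whenever*

$$\chi_u(\rho)>3\,\chi_u(0)\qquad\text{for some }\rho\in(-1,1).$$

For example, let $u$ be the 0.95 quantile and suppose that uncorrelated sites are independent. The likelihood is then hard as soon as the model can reach a conditional exceedance probability above 0.15.

**Corollary 2 (Residual dependence and distance-indexed models).**

*(a) If a correlation-indexed model has $\eta(\rho)>\eta(0)$ for some $\rho$, then $L_u$ is hard at all sufficiently high thresholds with $F(u)<1$.*

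*(b) Suppose that a model assigns laws, consistently under taking margins, to the squared-distance matrices of all affinely independent configurations in Euclidean spaces of all dimensions. Let $0<h<h'$, with $h'^2$ rational. If joint exceedances of $u$ are more than three times as likely at distance $h$ as at distance $h'$, then the probability that all sites are censored is hard, with the dimension part of the input.*

Part (b) applies to Brown–Resnick models and to isotropic constructions that are valid in every dimension.

### 2.4 Illustration: Attaining the Bound

Let $X_j^*=R^\phi g(Z_j)$, where $R\ge1$, $\phi>0$, and $g$ is an increasing diffeomorphism from $\mathbb R$ onto $(1,\infty)$. This includes (M1). Fix $\lambda>0$. Given $R$ and $\boldsymbol Z$, and independently across sites, replace $X_j^*$ by a uniform variable on $(0,1)$ with probability

$$R^{-\lambda}\exp(-\lambda Z_j^2/2).$$

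Call the result $X_j$ and censor it at $u=1$. The parameter $\lambda$ sets the exceedance probability.

**Proposition 2 (A nugget that integrates out).**

*(a) Let $\mathcal E$ and $\mathcal C$ index the exceedances and the censored sites. Put $z_j=g^{-1}(x_j/R^\phi)$ on $\mathcal E$ and $z_j=0$ on $\mathcal C$. The censored likelihood is*

$$\mathbb E\left[\mathbb 1\{R^\phi<\min_{\mathcal E}x_j\}\left(\frac{\sqrt{2\pi/\lambda}}{R^{\lambda}}\right)^{|\mathcal C|}\varphi_D(\boldsymbol z;\Sigma+\lambda^{-1}I_{\mathcal C})\prod_{j\in\mathcal E}\frac{1-R^{-\lambda}e^{-\lambda z_j^2/2}}{R^\phi g'(z_j)}\right],$$

*where $\varphi_D$ is the centred Gaussian density and $I_{\mathcal C}$ is the diagonal indicator matrix of $\mathcal C$.*

*(b) For each $D$, the ratio of the joint survival functions of $\boldsymbol X$ and $\boldsymbol X^*$ tends to one as $\min_jx_j\to\infty$. In particular, $\eta$ and the limit of $\chi_u$ are unchanged.*

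*(c) If $R\equiv1$, then $L_1(\Sigma)=\det(I+\lambda\Sigma)^{-1/2}$, and $\chi_1(\rho)/\chi_1(0)\to1+2\rho^2$ as $\lambda\downarrow0$.*

The likelihood in (a) needs one matrix factorisation and one scalar integral per replicate. By (c), every ratio below three is exceeded by a model with an explicit censored likelihood. The constant in Theorem 3 is therefore sharp.

## 3 Discussion

For correlation-indexed models, the cost of the censored likelihood cannot be blamed on the Gaussian copula or on a particular nugget. It arises in every model whose threshold dependence rises by more than a factor of three with correlation. Proposition 2 shows that the limiting tail can be retained in an explicit likelihood, but Theorem 3 then restricts the dependence at the fitting threshold. For data showing a steeper decay, some approximation, such as the latent sampling of Shi, Zhang and Shaby (2026), is needed by any general polynomial-time method, unless the polynomial hierarchy collapses.

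The results have three limits. First, they concern exact evaluation. They cannot extend to approximation in the same generality, since Gaussian orthant probabilities admit randomised approximation schemes (Cousins and Vempala, 2014). Second, the correlation function is part of the input, and we do not prove hardness for one fixed Matérn function in the plane. Third, the model must accept every correlation matrix, so constructions tied to a tree or to another special geometry are not covered.

## Appendix A: Technical Proofs

### A.1 A Graph Expansion

For a finitely supported multi-index $\beta$ on $\mathcal T$, put $|\beta|=\sum\beta_\sigma$ and $\operatorname{wt}\beta=\sum k_\sigma\beta_\sigma\ge|\beta|$. For a formal series $p(y)=\sum p_\beta y^\beta/\beta!$, let $\|p\|^2=\sum p_\beta^2/\beta!$, and let $p^{[d]}$ be its part of weight $d$. The Cauchy–Schwarz inequality, applied to the binomial formula for the coefficients of a product, gives

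$$\|p^{[d]}\tilde p^{[e]}\|\le2^{(d+e)/2}\|p^{[d]}\|\,\|\tilde p^{[e]}\|. \tag{3}$$

Let $H$ be a loopless multigraph on $[n]=\{1,\dots,n\}$, with multiplicities $m_{ij}$, degrees $d_i$ and $e(H)$ edges. Define

$$W(H;p_1,\dots,p_n)=\sum_{(\beta_{ij})}\ \prod_{i<j}\frac1{\beta_{ij}!}\prod_{i}(p_i)_{\sum_j\beta_{ij}},$$

where the sum is over $\beta_{ij}=\beta_{ji}$ with $\operatorname{wt}\beta_{ij}=m_{ij}$. If vertex $i$ has $n_i$ distinct neighbours, the sum converges absolutely and

$$|W(H;p_1,\dots,p_n)|\le\prod_i n_i^{d_i/2}\|p_i^{[d_i]}\|, \tag{4}$$

with $0^0=1$. To see this, give each endpoint of a pair the factor $(\beta_{ij}!)^{-1/2}$. By the multinomial theorem, the array at vertex $i$ has squared $\ell^2$ norm at most $n_i^{d_i}\|p_i^{[d_i]}\|^2$. Each summation index occurs in exactly two arrays, so repeated use of Cauchy–Schwarz gives (4).

For a symmetric matrix $A$ with zero diagonal, define the formal series in $t$

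$$\langle p_1,\dots,p_n\rangle_A=\sum_Ht^{e(H)}\,W(H;p_1,\dots,p_n)\prod_{i<j}A_{ij}^{m_{ij}}.$$

Equivalently,

$$\langle p_1,\dots,p_n\rangle_A=\exp\Big\{\sum_{i<j}\sum_\sigma(tA_{ij})^{k_\sigma}\partial_{y_{i\sigma}}\partial_{y_{j\sigma}}\Big\}\prod_ip_i(y_i)\Big|_{y=0}.$$

Leibniz's rule gives a **splitting rule**. A vertex carrying a product may be replaced by one copy for each factor, where the copies inherit its row of $A$ and have entry zero between them. This identity is algebraic for finite $\mathcal T$, and extends to countable $\mathcal T$ by (3) and (4).

Let $\psi_r$ be the series with coefficients $\mathbb E\{q(r,\boldsymbol Z_1)\mathrm{He}_\beta(\boldsymbol Z_1)\}$, where $\mathrm{He}_\beta$ is the monic Hermite polynomial. Parseval's identity gives $\|\psi_r\|\le1$. If $\Sigma=I+tA$ and $D|t|\max|A_{ij}|<1$, then

$$\mathbb E\prod_jq(r,\boldsymbol Z_j)=\langle\psi_r,\dots,\psi_r\rangle_A. \tag{5}$$

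For polynomial $q$, this follows by comparing coefficients in

$$\mathbb E\prod_je^{y_j\cdot \boldsymbol Z_j-|y_j|^2/2}=\exp\Big(\sum_{i<j}\sum_\sigma\Sigma_{ij}^{k_\sigma}y_{i\sigma}y_{j\sigma}\Big).$$

For general $q$, approximate by polynomials in $L^{\max(D,2)}$. The left side of (5) converges by Hölder's inequality, and the right side converges by (4). Averaging over $R$ and using (4) again, we obtain

$$L(I+tA)=\sum_{m\ge0}\Lambda_m(A)t^m,\qquad|\Lambda_m(A)|\le(D^3\max|A_{ij}|)^m. \tag{6}$$

Put $c_r=\psi_r(0)$. When $c_r>0$, define

$$\ell_r=\log(\psi_r/c_r),\qquad w_r(H)=W(H;\ell_r,\dots,\ell_r).$$

When $c_r=0$, put $w_r=0$. By (3), $\|\ell_r^{[d]}\|\le C_dc_r^{-d}$ for a constant $C_d$. The weight $w_r$ is multiplicative over components, and it vanishes if $H$ has an isolated vertex.

Expand $\prod_j\psi_r(y_j)=c_r^D\exp\{\sum_j\ell_r(y_j)\}$ and apply the splitting rule. For $D\ge2m$, this gives

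$$\Lambda_m(A)=\sum_{n\le2m}\frac1{n!}\sum_{\substack{H\text{ on }[n]\\e(H)=m}}\mathbb E\{c_R^Dw_R(H)\}\sum_{\pi:[n]\to[D]}\ \prod_{i<j}A_{\pi(i)\pi(j)}^{m_{ij}}. \tag{7}$$

The expectations exist because $|w_r(H)|$ is at most a constant times $c_r^{-2m}$.

### A.2 A Term with a Large Grid Minor

We use two results on graphs. A graph with $n$ vertices and treewidth $\tau\ge1$ has pathwidth $O(\tau\log n)$ (Korach and Solel, 1993). For an absolute constant $\varepsilon>0$, every graph of treewidth $\tau$ has a square grid minor with side at least a constant times $\tau^\varepsilon$ (Chekuri and Chuzhoy, 2016).

**Lemma 1.** *Suppose that $q(R,\cdot)$ fails to be log-quadratic with positive probability. There are $d\ge3$ and $\delta>0$ with the following property. For every $K\ge2$, some connected $d$-regular loopless multigraph $G$ on $K^{O(1)}$ vertices has a $K\times K$ grid minor and satisfies*

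$$\mathbb E\{c_R^Dw_R(G)^2\}\ge\delta^D2^{-K^{O(1)}}\qquad\text{for all }D.$$

*Proof.* The idea is that a cumulant of order three or more produces factorial growth, and that graphs of small pathwidth are too few to account for it.

For finitely supported $y$,

$$\psi_r(y)=e^{-|y|^2/2}\,\mathbb E\{q(r,\boldsymbol Z_1)e^{y\cdot\boldsymbol Z_1}\}.$$

So the coefficients of $\ell_r$ with $|\beta|\ge3$ are the cumulants of the Gaussian law reweighted by $q(r,\cdot)/c_r$. They all vanish exactly when the finite-dimensional margins of this law are Gaussian, that is, when $q(r,\cdot)$ is log-quadratic.

By countable additivity, we can therefore fix $d\ge e\ge3$, $\delta>0$, a finitely supported unit vector $y$, and a set $\mathcal R$ of positive probability, such that for $r\in\mathcal R$:

- $c_r\ge\delta$;
- $\ell_r^{[d]}$ has ordinary degree $e$;
- its part $p_r$ of ordinary degree $e$ satisfies $|p_r(y)|\ge\delta$.

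If $p$ is homogeneous of ordinary degree $N$, Cauchy–Schwarz gives $p(y)^2\le\|p\|^2/N!$. The part of $(\ell_r^{[d]})^n$ of highest ordinary degree is $p_r^n$. Hence $\|(\ell_r^{[d]})^n\|^2\ge\delta^{2n}(3n)!$.

Let $\mathcal H_n$ be the set of $d$-regular bipartite multigraphs with two labelled parts of size $n$. Then $|\mathcal H_n|\le n^{dn}$. Apply the splitting rule to two vertices, each carrying $(\ell_r^{[d]})^n$, with $A_{12}=1$. This gives

$$\sum_{H\in\mathcal H_n}w_r(H)=\|(\ell_r^{[d]})^n\|^2\ge n^{3n}e^{-O(n)}. \tag{8}$$

By (4), every $d$-regular multigraph on at most $2n$ vertices has $|w_r|\le e^{O(n)}$. Both bounds are uniform on $\mathcal R$.

Put $\tau=\lfloor n^{1/(4d)}\rfloor$, and suppose that $H\in\mathcal H_n$ has pathwidth below $\tau$. Order its vertices by first appearance in a path decomposition with bags of size at most $\tau$. Reveal the vertices in turn, each with its edges to earlier vertices.

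When a vertex appears, every earlier vertex with fewer than $d$ revealed edges lies in the current bag. There are thus at most $\tau$ such vertices, and they are determined by the edges already revealed. The new edges can be chosen in at most $(\tau+1)^d$ ways. So the number of such $H$ is at most

$$(2n)!\,(\tau+1)^{2dn}\le n^{5n/2}e^{O(n)}.$$

For large $n$, the graphs of pathwidth at least $\tau$ therefore contribute at least one to (8). For each $r\in\mathcal R$, one of them has $w_r(H)\ge n^{-dn}$. Some fixed $H$ has this property on a subset of $\mathcal R$ with probability at least $n^{-dn}\Pr(R\in\mathcal R)$.

Let $G$ be a component of this $H$ with pathwidth at least $\tau$. By multiplicativity, $|w_r(G)|\ge n^{-dn}e^{-O(n)}$ on the same subset. Thus $\mathbb E\{c_R^Dw_R(G)^2\}\ge\delta^De^{-O(n\log n)}$. By the two quoted results, $G$ has a $K\times K$ grid minor for some $n=K^{O(1)}$. ∎

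### A.3 Proof of Theorem 1

Counting the $K$-cliques of a graph $\Gamma$, with $K$ part of the input, is #P-hard. Indeed, it includes counting perfect matchings (Valiant, 1979), by taking the complement of a line graph. The advice lists, for each $2\le K\le|V(\Gamma)|$, the graph $G$ of Lemma 1 and the branch sets of its grid minor.

Let $G^+$ be the disjoint union of two copies of $G$. The second copy squares the weight, which prevents cancellation in the average over $R$. Write $h=|V(G)|$ and $m=e(G^+)=dh$.

**Step 1: Cliques as labellings.** We use the standard grid encoding of cliques (see Grohe, 2007). In the first copy, a vertex in branch set $(i,j)$ takes as its label an ordered pair of vertices of $\Gamma$. The two must be equal if $i=j$ and adjacent otherwise. Every other vertex of $G^+$ has one dummy label.

Labels at adjacent vertices are *compatible* unless they violate one of these rules:

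- within a branch set, labels agree;
- between branch sets $(i,j)$ and $(i,j+1)$, first entries agree;
- between branch sets $(i,j)$ and $(i+1,j)$, second entries agree.

Compatible labellings of $G^+$ correspond bijectively to ordered $K$-cliques. Let $M$ be their number.

**Step 2: Sites.** Write $m_e$ for the multiplicity of an adjacent pair $e$ in $G^+$. A *class* is a triple $\theta=(v,x,a)$, where $v$ is a vertex of $G^+$, $x$ is a label of $v$, and $a=(a_e)_{e\ni v}$ with $a_e\in\{0,\dots,m_e\}$. Give it the signed weight

$$\omega_\theta=\prod_{e\ni v}(-1)^{m_e-a_e}\binom{m_e}{a_e}.$$

For $\theta'=(v',x',a')$, put $\tilde A_{\theta\theta'}=a_ea'_e$ if $e=\{v,v'\}$ is an adjacent pair and $x,x'$ are compatible. Put $\tilde A_{\theta\theta'}=0$ otherwise.

Let $N=(N_{1+},N_{1-},N_{2+},N_{2-})\in\{0,\dots,2m\}^4$. Create $|\omega_\theta|N_{c\pm}$ sites of class $\theta$, where $c$ is the copy containing $v$ and $\pm$ is the sign of $\omega_\theta$. Define $A(N)$ on these sites from $\tilde A$. Add zero rows and columns so that every $A(N)$ has the same size $D\ge2m$. Since $d$ is fixed, $D$ is polynomially bounded. The entries lie in $[0,d^2]$.

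**Step 3: Isolating $G^+$.** Only graphs without isolated vertices contribute to (7), so the added sites play no part in the sum over $\pi$. Hence $\Lambda_m\{A(N)\}$ is a polynomial in $N$ of degree at most $2m$, and it is determined by its values on the grid above.

In this polynomial, substitute $N_{c\pm}=\pm s_c$ and take the coefficient of $s_1^hs_2^h$. The result is

$$\frac1{(2h)!}\sum_{\substack{H\text{ on }[2h]\\e(H)=m}}\mathbb E\{c_R^Dw_R(H)\}\sum_{\theta_1,\dots,\theta_{2h}}\ \prod_i\omega_{\theta_i}\prod_{i<j}\tilde A_{\theta_i\theta_j}^{m_{ij}}, \tag{9}$$

where exactly $h$ of the classes $\theta_i=(v_i,x_i,a^{(i)})$ belong to each copy.

Fix $H$ and all $v_i$ and $x_i$. In a nonzero term, every edge of $H$ lies over an adjacent pair of $G^+$ and joins compatible labels. Let $j_{ie}$ count the edges at $i$ that lie over $e$. Summing over $a^{(i)}$ gives

$$\prod_{e\ni v_i}\ \sum_{a=0}^{m_e}(-1)^{m_e-a}\binom{m_e}aa^{j_{ie}}.$$

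Each inner sum is a finite difference. It equals zero if $j_{ie}<m_e$, and $m_e!$ if $j_{ie}=m_e$.

A surviving term therefore has $j_{ie}\ge m_e$ throughout, so every vertex of $H$ has degree at least $d$. The degrees sum to $2dh$, which forces $j_{ie}=m_e$ throughout. Counting the edges over $e=\{v,v'\}$ from both ends gives

$$m_e\,|\{i:v_i=v\}|=m_e\,|\{i:v_i=v'\}|.$$

As $G$ is connected, these fibres have constant size on each copy, and that size must be one. Thus $i\mapsto v_i$ is an isomorphism from $H$ to $G^+$. Each of the $(2h)!$ bijections determines one such $H$. It follows that (9) equals

$$M\cdot\mathbb E\{c_R^Dw_R(G)^2\}\prod_e(m_e!)^2. \tag{10}$$

Repeat the construction with the same $D$, one label per vertex and no constraints. This gives (10) with $M=1$, so $M$ is the ratio of the two values. By Lemma 1, the denominator is at least $2^{-\mathrm{poly}}$.

**Step 4: Precision.** Put $B=d^2D^3$, and take a dyadic $t>0$ with $mBt\le1/2$. The matrices $I+itA$, $0\le i\le m$, are strictly diagonally dominant, and hence are valid correlation matrices. By (6),

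$$\left|\frac1{m!\,t^m}\sum_{i=0}^m(-1)^{m-i}\binom miL(I+itA)-\Lambda_m(A)\right|\le(2mB)^{m+1}t.$$

Evaluation errors of $2^{-b}$ add at most $(2/t)^m2^{-b}$. The interpolation in Step 3 is a rational linear map of polynomial bit size, and $M\le|V(\Gamma)|^K$. Polynomially large choices of $\log(1/t)$, and then of $b$, therefore determine $M$ to within $1/3$. This proves hardness.

**Step 5: Planar realisation.** Place site $j$ at $(j^2+2D^2j,\,0)$. The pairwise distances $h_{ij}$ are distinct integers, at least two and polynomially bounded. Let $\zeta$ be a fixed smooth function supported in $(-1,1)$, with $\zeta(0)=1$. For a queried matrix $\Sigma$, put

$$\rho(s)=(1-|s|)_+^4(4|s|+1)+\sum_{i<j}\Sigma_{ij}\,\zeta(|s|-h_{ij}),\qquad s\in\mathbb R^2.$$

This function reproduces $\Sigma$ at the sites. The Fourier transform of its first term is at least a positive constant times $(1+|\xi|)^{-5}$ (Wendland, 2005, Theorem 10.35). Integration by parts bounds the transform of the sum by $D^{O(1)}(1+|\xi|)^{-6}\max_{i<j}\Sigma_{ij}$. So $\rho$ is positive definite once $t$ is below an inverse polynomial, which Step 4 allows. ∎

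### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* By Theorem 1, it suffices to show that $\chi_u(\rho)\le3\chi_u(0)$ when $q_u(R,\cdot)$ is almost surely log-quadratic. We first prove that every log-quadratic $q$ with values in $[0,1]$ satisfies

$$\mathbb E(1-q)^2\le3(1-\mathbb Eq)^2. \tag{11}$$

By martingale convergence, we may assume that $q$ depends on finitely many coordinates. The case $q=0$ is clear. Otherwise $q=e^{-Q}$ with $Q\ge0$. After a rotation, $Q(z)=a+\frac12\sum_i\lambda_i(z_i-\mu_i)^2$ with $a,\lambda_i\ge0$. For $s\ge0$,

$$(\mathbb Eq^s)^{-2}=e^{2as}\prod_ix_i\exp\{\mu_i^2(1-1/x_i)\},\qquad x_i=1+s\lambda_i.$$

Each factor is positive, nondecreasing and convex in $s$, so the product is convex. Put $c=\mathbb Eq$. Comparing $s=0,1,2$ gives $(\mathbb Eq^2)^{-2}\ge2c^{-2}-1$, that is,

$$\mathbb Eq^2\le\kappa(c):=c\,(2-c^2)^{-1/2}.$$

We have $\kappa(1)=1$, $\kappa'(1)=2$, and $\kappa''(c)=6c(2-c^2)^{-5/2}\le6$ on $[0,1]$. Taylor's theorem gives $\kappa(c)\le2c-1+3(1-c)^2$, which proves (11).

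Now apply Cauchy–Schwarz, and then (11) given $R$:

$$\Pr\nolimits_\rho(X_1>u,X_2>u)\le\mathbb E\{1-q_u(R,\boldsymbol Z_1)\}^2\le3\,\mathbb E(1-c_R)^2.$$

The last expectation is the joint exceedance probability at $\rho=0$. ∎

*Proof of Theorem 2(a).* Suppose that neither function is hard. By Theorem 1, both $q_u(R,\cdot)$ and $1-q_u(R,\cdot)$ are almost surely log-quadratic. Integrate out all but finitely many coordinates. Either one of the two results vanishes, or $e^{-Q}+e^{-Q'}=1$ for nonnegative quadratics $Q,Q'$.

If $Q$ were nonconstant on a line, it would tend to infinity along that line. Then $Q'$ would tend to zero, and so vanish on the line, which is impossible. Hence $q_u(R,z)$ does not depend on $z$, and $\chi_u$ is constant. ∎

*Proof of Theorem 2(b).* For $u<x<x'$, put $\Delta=q_{x'}-q_x\ge0$. The density bound gives

$$\mathbb E\prod_j\Delta(R,\boldsymbol Z_j)\le\{C(x'-x)\}^D.$$

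Let all correlations increase to one. The Hermite expansion shows that the bounded factors become equal in $L^2$, so $\mathbb E\Delta^D\le\{C(x'-x)\}^D$. Letting $D\to\infty$ gives $\Delta\le C(x'-x)$ almost surely.

Thus $x\mapsto q_x(r,z)$ is $C$-Lipschitz on $(u,\infty)$ for almost every $(r,z)$. For almost every $x$, its derivative $\dot q_x\in[0,C]$ exists almost surely. Dominated convergence and the continuity of $f_\Sigma$ give

$$f_\Sigma(x,\dots,x)=\mathbb E\prod_j\dot q_x(R,\boldsymbol Z_j).$$

Suppose that the conclusion fails. By Theorem 1 and Fubini's theorem, for almost every $r$, the function $q_x(r,\cdot)$ is log-quadratic for all rational $x>u$, and $\dot q_x(r,\cdot)$ is log-quadratic for almost all $x>u$.

Fix such an $r$ and integrate out all but finitely many coordinates. On the half-line of $x>u$ where $q_x$ is not zero, we have $q_x=e^{-Q_x}$ at rational $x$. The Lipschitz bound extends this to real $x$, with locally Lipschitz coefficients. Then $\dot q_x=-\dot Q_xe^{-Q_x}$ for almost every $x$.

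The polynomial $-\dot Q_x$ is therefore zero or the exponential of a quadratic. In either case it is constant in $z$. So $Q_x(z)-Q_x(z')$ does not depend on $x$. Since $q_x\to1$ as $x\to\infty$, this difference is zero. Hence no $q_x$ with $x>u$ depends on $z$, contrary to the assumption on $\chi_{x_0}$. ∎

### A.5 Proofs of the Corollaries and Proposition 2

*Proof of Corollary 1.* The function $q_u(r,z)=\Pr\{\epsilon r^\phi g(z)\le u\}$ is nonincreasing in $z$ and tends to zero as $z\to\infty$. A nonnegative quadratic is monotone only if it is constant. So $q_u(r,\cdot)$ is log-quadratic only if it vanishes. Since $F(u)>0$, Theorem 1 applies.

Here there is one field, of weight one. A $d$-regular $G$ thus has $w_r(G)=(\ell_r)_d^{|V(G)|}/\prod_em_e!$. Any connected $d$-regular multigraph of polynomial size with the required grid minor can then replace the advice. One choice is a toroidal hexagonal lattice in which one perfect matching has multiplicity $d-2$. ∎

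*Proof of Corollary 2.* In (a), $\chi_u(\rho)/\chi_u(0)\to\infty$, so Theorem 3 applies. In (b), the matrix with entries $h'^2(1-\Sigma_{ij})$ is the squared-distance matrix of an affinely independent configuration whenever $\Sigma$ is positive definite. This defines a correlation-indexed model. The distances $h'$ and $h$ correspond to $\rho=0$ and $\rho=1-h^2/h'^2$, and Theorem 3 applies again. ∎

*Proof of Proposition 2.* The function $e^{-\lambda z^2/2}$ is $\sqrt{2\pi/\lambda}$ times the $N(z,1/\lambda)$ density at zero. Integrating out the censored coordinates is therefore a Gaussian convolution. A change of variables on $\mathcal E$ then gives (a).

If $X_j^*>x$, then $R^\phi>\sqrt x$ or $g(Z_j)>\sqrt x$. The replacement probability thus tends to zero uniformly on this event as $x\to\infty$, which gives (b).

In (c), the determinant is a Gaussian integral. By dominated convergence, the joint exceedance probability is asymptotic to $\lambda^2\mathbb E(Z_1^2Z_2^2)/4=\lambda^2(1+2\rho^2)/4$. ∎

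### A.6 Proof of Proposition 1

We use two classical results.

- **Rudin (1959).** Let $K:(-1,1)\to\mathbb R$, applied entrywise, preserve positive semidefiniteness for matrices of all sizes with entries in $(-1,1)$. Then $K(t)=\sum_na_nt^n$ with all $a_n\ge0$.
- **Aldous–Hoover** (Kallenberg, 2005, Theorem 7.22). Let $(Y_I)$ be indexed by the finite subsets of $\mathbb N$, take values in a Borel space, and have a law invariant under permutations of $\mathbb N$. On an extended probability space there are i.i.d. uniforms $\xi_J$ and measurable maps $F_n$ such that, for all distinct $i_1,\dots,i_n$, almost surely $Y_{\{i_1,\dots,i_n\}}=F_n\big((\xi_{\{i_a:a\in S\}})_{S\subseteq[n]}\big)$.

**Step 1: Averaging out the nugget.** Let $\mathcal B$ be the set of finitely supported real sequences with Euclidean norm below one. Assign the correlation $v\cdot w$ to distinct indices $(v,i),(w,j)\in\mathcal B\times\mathbb N$. Each finite submatrix is a Gram matrix plus a positive diagonal matrix. Kolmogorov's theorem therefore gives variables $X_{v,i}$ with the laws that the model prescribes.

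For rational $x$, let $M_x(v)$ be the limit of the averages of the exchangeable sequence $\mathbb 1\{X_{v,i}\le x\}$, $i\ge1$. For any $v_1,\dots,v_D\in\mathcal B$, with repetitions allowed, averaging gives

$$\mathbb E\prod_jM_{x_j}(v_j)=P_\Sigma(X_j\le x_j\text{ for all }j),\qquad\Sigma_{ij}=v_i\cdot v_j\quad(i\ne j). \tag{12}$$

The $M_x(v_j)$ are bounded, so their joint law depends only on the Gram matrix of the $v_j$.

**Step 2: An exchangeable array.** By (12), $\mathbb E\{M_x(v)M_x(w)\}=K_x(v\cdot w)$ for some function $K_x$. Rudin's theorem gives $K_x(t)=\sum_na_nt^n$, where $a_n\ge0$ depends on $x$ and $\sum a_n\le1$. So $M_x(v)$ corresponds under a linear isometry to $\bigoplus_n\sqrt{a_n}\,v^{\otimes n}$.

For finite $I\subset\mathbb N$, the mixed derivative $Y_{x,I}=\partial_IM_x(0)$ therefore exists in $L^2$. With $n=|I|$ and $v^I=\prod_{i\in I}v_i$,

$$\mathbb E(Y_{x,I}Y_{x,J})=n!\,a_n\mathbb 1\{I=J\},\qquad\mathbb E\{Y_{x,I}M_x(v)\}=n!\,a_nv^I.$$

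It follows that

$$\mathbb E\Big\{M_x(v)-\sum_Iv^IY_{x,I}\Big\}^2=\sum_na_n\Big\{|v|^{2n}-n!\sum_{|I|=n}(v^I)^2\Big\}\le\sum_na_n\min(1,n^2\|v\|_\infty^2). \tag{13}$$

This tends to zero with $\|v\|_\infty$.

Permuting coordinates preserves Gram matrices, so the array $Y_I=(Y_{x,I})_{x\in\mathbb Q}$ is exchangeable. Apply the Aldous–Hoover theorem and put $R=\xi_\emptyset$.

**Step 3: Expansion in patterns.** Let $b_0=1,b_1,\dots$ be the Walsh basis of $L^2[0,1]$. A *pattern* $\gamma$ is a finite collection of nonempty finite sets $J\subset\mathbb N$, called hyperedges, each with a label $\gamma(J)\ge1$. Write $V(\gamma)$ for their union and $b_\gamma=\prod_Jb_{\gamma(J)}(\xi_J)$.

Given $R$, expand $Y_{x,I}$ in the orthonormal variables $b_\gamma$ with $V(\gamma)\subseteq I$. The coefficient $c(R)$ of $b_\gamma$ is unchanged when $I$ and $\gamma$ are permuted together. If $V(\gamma)\ne I$, then infinitely many of the $Y_{x,I'}$ have inner product $\mathbb Ec(R)^2$ with $c(R)b_\gamma$. They are orthogonal and have equal norms, so Bessel's inequality forces $c(R)=0$. Only patterns with $V(\gamma)=I$ remain.

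Let $\mathcal T$ be the set of isomorphism types of nonempty connected patterns. Let type $\sigma$ have $k_\sigma$ vertices and $o_\sigma$ automorphisms. A general type is a multi-index $\beta$ counting its components, and it has $\beta!\prod o_\sigma^{\beta_\sigma}$ automorphisms. For a representative $\gamma_\beta$, put

$$S_\beta(v)=\prod_\sigma o_\sigma^{-\beta_\sigma/2}\sum_\iota v^{\iota(V(\gamma_\beta))}\,b_{\iota(\gamma_\beta)},$$

where $\iota$ runs over the injections of $V(\gamma_\beta)$ into $\mathbb N$. The $S_\beta(v)$ are orthogonal and independent of $R$. Counting automorphisms gives $\mathbb ES_\beta(v)^2\le\beta!$ and

$$\sum_Iv^IY_{x,I}=\sum_\beta c_{x,\beta}(R)S_\beta(v),\qquad\sum_\beta\beta!\,\mathbb Ec_{x,\beta}(R)^2=\sum_na_n\le1. \tag{14}$$

The series in (14) thus converges in $L^2$ uniformly over $v\in\mathcal B$.

**Step 4: A Gaussian limit.** This step is a weighted form of the limit theorem of Janson and Nowicki (1991). Fix $v_1,\dots,v_D\in\mathcal B$. Form $v_j^N$ by replacing each coordinate with $N$ copies of it divided by $\sqrt N$. This preserves the Gram matrix.

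Let $G_\sigma$ be independent centred Gaussian fields with covariances $(v\cdot w)^{k_\sigma}$, independent of $R$. We claim that the joint moments of the $S_\beta(v_j^N)$ converge to those of the Wick monomials ${:}G(v_j)^\beta{:}$.

Expand a mixed moment whose patterns have $n$ vertices in total. Each term is $O(N^{-n/2})$. A term vanishes unless every hyperedge occurs in at least two patterns, in which case every coordinate that is used occurs at least twice. Among these terms, only $O(N^{(n-1)/2})$ use some coordinate three times, so those are negligible.

In the remaining terms, each coordinate belongs to exactly two patterns. Two intersecting hyperedges of one pattern must then recur in the same other pattern, and with the same labels. Hence whole components are matched in identical pairs taken from different patterns. For a fixed matching, a pair of type $\sigma$ attached to $v_i$ and $v_j$ contributes $o_\sigma(v_i\cdot v_j)^{k_\sigma}$ in the limit, and the normalisation cancels $o_\sigma$. The resulting sum over matchings is the diagram formula for Wick monomials. This proves the claim.

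For $|\beta|=1$, the method of moments now gives joint convergence in law. Each Wick monomial is a polynomial in the $G_\sigma(v_j)$. By the claim, $S_\beta(v_j^N)$ differs by $o(1)$ in $L^2$ from the same polynomial in the connected sums. So convergence in law holds jointly for all $\beta$. Together with (13), (14) and Step 1, this yields

$$\big(M_x(v_j)\big)_{x,j}\overset d=\Big(\sum_\beta c_{x,\beta}(R)\,{:}G(v_j)^\beta{:}\Big)_{x,j}. \tag{15}$$

**Step 5: The map $T$.** Define $q_x(r,z)=\sum_\beta c_{x,\beta}(r)\mathrm{He}_\beta(z)$, which converges in $L^2$ by (14). For a single $v$ of norm $t$, the right side of (15) can be realised as $\sum_\beta t^{\operatorname{wt}\beta}c_{x,\beta}(R)\mathrm{He}_\beta(\boldsymbol Z_1)$. This tends to $q_x(R,\boldsymbol Z_1)$ in $L^2$ as $t\uparrow1$.

Hence $0\le q_x\le q_{x'}\le1$ almost everywhere for $x<x'$, and $\mathbb Eq_x=F(x)$. By monotone convergence, $x\mapsto q_x(r,z)$ is almost everywhere the restriction to $\mathbb Q$ of a distribution function. Let $T(r,z,\cdot)$ be its quantile function.

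Given a positive definite $\Sigma$, choose $\delta>0$ so that $\Sigma-\delta I$ is the Gram matrix of some $v_1,\dots,v_D\in\mathcal B$. With independent standard normal variables $G'_{j\sigma}$, put

$$Z_{j\sigma}=G_\sigma(v_j)+(1-|v_j|^{2k_\sigma})^{1/2}G'_{j\sigma}.$$

These vectors have covariance $\Sigma^{\circ k_\sigma}$. The $\boldsymbol Z_j$ are independent given $G$, and $\mathbb E\{\mathrm{He}_\beta(\boldsymbol Z_j)\mid G\}={:}G(v_j)^\beta{:}$. By (12) and (15),

$$\mathbb E\prod_jq_{x_j}(R,\boldsymbol Z_j)=P_\Sigma(X_j\le x_j\text{ for all }j)$$

for all rational $x_j$. The left side is the joint distribution function of the variables $T(R,\boldsymbol Z_j,\epsilon_j)$. ∎
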